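\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{\intercal}
\newcommand{\tA}{\tilde A}
\newcommand{\tX}{\tilde X}
\newcommand{\by}{\bar y}
\newcommand{\bo}{\bar{\mathbf 1}}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Removing One Node Suffices to Analyse the\\ Random Graph Convolutional Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of the \textit{random} Graph Convolutional Network (GCN) by Seddik, Wu, Lutzeyer and Vazirgiannis rests on a deterministic equivalent for the resolvent of $\tX\tX^\T$, where $\tX$ is the product of a normalised adjacency matrix and a node feature matrix. This paper derives the equivalent by a single leave-one-out argument, in which the edges and the features of a node are removed together. The computation comes down to inverting one $2\times2$ matrix, and no limit theorem from random matrix theory is quoted. The published formula turns out to be false for bilinear forms: the mean of the graph and one entry of a $2\times2$ matrix must be corrected. We give counterexamples and prove the corrected theorem under the original hypotheses, for directed and undirected graphs. The published limiting spectrum, and the conclusion that an uninformative graph hides the labels from the leading eigenvector, remain valid.
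\end{abstract}

\section{INTRODUCTION}

A GCN \citep{Kipf2017} multiplies the node features $X$ by a graph operator $\tA$ before it does anything else with them. To understand what survives this step, \citet{Seddik2022} study a GCN with random weights on a stochastic block model with Gaussian mixture features. They reduce its analysis to that of $\tX=\tA X$, and their Theorem~1 gives a deterministic equivalent for the resolvent of $\tX\tX^\T$.

Their proof treats the two sources of randomness in turn. It replaces $\tA$ by a spiked matrix with i.i.d.\ noise and the additive feature model by a multiplicative one. It then applies a deterministic equivalent for sample covariance matrices twice, and recovers the signal by a finite-rank perturbation argument.

The proof presented here starts from the observation that \textit{message passing is a sum over nodes}: $\tX=\sum_j a_jx_j^\T$, where $a_j$ is the $j$-th column of $\tA$ and $x_j$ is the feature vector of node $j$. Removing one summand deals with the graph and the features at once. The signal needs no perturbation argument, because it enters through the second moments of $(a_j,x_j)$, as the noise does.

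The paper makes three contributions. \textbf{(i)} We obtain the equivalent directly for the Bernoulli graph model. The only quoted results are Burkholder's inequality, Vitali's theorem and, for undirected graphs, the usual bound on the norm of a Gaussian matrix. \textbf{(ii)} We show that the theorem is false exactly as printed. What we prove is its corrected form, with the same fixed point equations, the same test vectors and almost sure convergence. \textbf{(iii)} We prove the printed formula itself for traces, and also for bilinear forms when the graph is uninformative.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:theory} states the results. Complete proofs are in the Supplementary Material, with the main argument in Section~\ref{app:directed}.

\section{RELATED WORK}\label{sec:related}

The \textit{leave-one-out method} for resolvents goes back to \citet{MP1967} and \citet{SB1995}; \citet{Yaskov2015} gives a particularly short version. Embedding a rectangular matrix in a $2\times2$ block matrix, controlling fluctuations by martingales and extending convergence by Vitali's theorem are also standard devices \citep{BS2010}. The closest work in method is that of \citet{Hazarika2025} on the limiting spectrum of the skew-Hermitian matrix $X_1X_2^*-X_2X_1^*$. They too remove one rank-two summand, and their equations contain the diagonal entries of our matrix $K$ in \eqref{eq:K}. Their data are centred and independent, so neither a signal nor an undirected graph is present.

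The matrix $\tX$ can also be viewed as a \textit{spiked cross-covariance matrix}. The bulk spectrum of such products is well known \citep{Burda2010}. \citet{Mergny2025} find the outliers and overlaps using free probability and finite-rank perturbation, and \citet{Leger2025} obtain deterministic equivalents by Gaussian calculus. These results are the closest in content to ours. Both assume i.i.d.\ Gaussian noise in the two factors, so a proof based on them would need an additional universality argument for the graph. We know of no other proof for the model of \citet{Seddik2022}.

What we add to these ideas is to keep the means inside the rank-two summands. One leave-one-out computation then gives the bulk and the informative terms together.

\section{ANALYSIS OF THE RANDOM GCN}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The nodes are split into two deterministic classes $\mathcal C_1,\mathcal C_2$, with labels $y_i=(-1)^a$ for $i\in\mathcal C_a$. Let $\by=y/\sqrt n$ and $\bo=\mathbf 1_n/\sqrt n$.

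\begin{assumption}[Node features]\label{ass:feat}
The rows $x_i^\T$ of $X\in\sR^{n\times p}$ are independent, and $x_i\sim\mathcal N(y_i\mu/\sqrt p,\,I_p/p)$ for some $\mu\in\sR^p$.
\end{assumption}

\begin{assumption}[Graph structure]\label{ass:graph}
The adjacency matrix $A$ is independent of $X$ and has unit diagonal. For distinct $i\in\mathcal C_a$ and $j\in\mathcal C_b$, the entry $A_{ij}$ is Bernoulli with parameter $q^2(1+\eta_{ab}/\sqrt n)$. Either all entries are independent (directed case), or $A$ is symmetric with independent entries above the diagonal (undirected case).
\end{assumption}

\begin{assumption}[Growth rate]\label{ass:growth}
As $n\to\infty$, $q\in(0,1)$ is fixed, $p/n\to c\in(0,\infty)$, and $\|\mu\|$ and the $\eta_{ab}$ stay bounded.
\end{assumption}

Let $\tA=(A-q^2\mathbf 1_n\mathbf 1_n^\T)/\sqrt n$ and $\tX=\tA X$.\footnote{\citet{Seddik2022} also use $\tA^\T X$, which has the same law in their model.} The structure of the graph is carried by the matrix $L$ with entries $L_{ij}=q^2\eta_{ab}/n$ for $i\in\mathcal C_a$, $j\in\mathcal C_b$. It has rank at most two and bounded norm, and $\|\E\tA-L\|=\cO(n^{-1/2})$. With $\gamma_g=q^2\eta$, two cases are of particular interest:
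\begin{align}
\eta_{aa}=(-1)^a\eta,\ \ \eta_{12}=\eta_{21}=0:&\qquad L=\tfrac12\gamma_g(\by\bo^\T+\bo\by^\T),\label{eq:stated}\\
\eta_{ab}=(-1)^{a+b}\eta:&\qquad L=\gamma_g\by\by^\T.\label{eq:used}
\end{align}

\begin{remark}
Assumption~5 of \citet{Seddik2022} specifies case \eqref{eq:stated}, whereas their proof works with the matrix $L$ of case \eqref{eq:used}. Their proof also takes all edges to be independent, although their Remark~1 admits undirected graphs. Our assumptions cover all of these readings.
\end{remark}

\subsection{Spectral Behaviour of $\tX\tX^\T$}

For $z\in\Omega=\sC\setminus(-\infty,0]$ let $Q(z)=(\tX\tX^\T+zI_n)^{-1}$. The notation $Q\leftrightarrow\bar Q$ means that
\[
u^\T(Q-\bar Q)v\to0\quad\text{and}\quad\tfrac1n\Tr\big(M(Q-\bar Q)\big)\to0\quad\text{almost surely}
\]
for all deterministic sequences $u,v,M$ of bounded norm. Put $\nu=q^2(1-q^2)$, $\gamma_f=\|\mu\|^2$ and $\theta=\gamma_f/c$. The fixed point system of \citet{Seddik2022} is
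\begin{equation}\label{eq:system}
\delta_1=\frac1c\,\frac{\nu(1+\delta_1)}{\nu+z(1+\delta_1)(1+\delta_2)},\qquad
\delta_2=\frac{\nu(1+\delta_2)}{\nu+z(1+\delta_1)(1+\delta_2)},
\end{equation}
and their quantity $\zeta$ equals $\delta_2/\nu$. We also set $s=\delta_2/(1+\delta_2)$.

Let $\phi=N\by/\sqrt n$, where $N$ is $A-\E A$, or any matrix of independent centred entries whose moments of each order are uniformly bounded. For $b\ge0$ define
\begin{equation}\label{eq:Qb}
\begin{gathered}
\bar Q_b(z)=\zeta(1+\delta_1)\Big(I_n-\zeta U[B^{-1}+\zeta T]^{-1}U^\T\Big),\\
U=\begin{bmatrix}\by&\phi\end{bmatrix},\qquad
B=\begin{bmatrix}\gamma_g^2(1+\theta)&\gamma_g(1+\theta)\\ \gamma_g(1+\theta)&b\end{bmatrix},\qquad
T=\begin{bmatrix}1&0\\0&\nu\end{bmatrix}.
\end{gathered}
\end{equation}
Here $[B^{-1}+\zeta T]^{-1}$ stands for $(I_2+\zeta BT)^{-1}B$, which allows $B$ to be singular. The published claim is that $Q\leftrightarrow\bar Q_\theta$ in case \eqref{eq:stated}.

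\begin{theorem}\label{thm:main}
The system \eqref{eq:system} has a unique solution that is holomorphic on $\Omega$ and positive for $z>0$. Under Assumptions \ref{ass:feat}--\ref{ass:growth}, the following hold for $z\in\Omega$.
\begin{enumerate}
\item[(a)] Locally uniformly in $z$,
\begin{equation}\label{eq:main}
Q(z)\leftrightarrow\bar Q(z)=\zeta(1+\delta_1)\Big(I_n+\frac1\nu L\Gamma L^\T\Big)^{-1},\qquad
\Gamma=s\Big(I_n+\frac{(1-s)\theta}{1+s\theta}\,\by\by^\T\Big).
\end{equation}
\item[(b)] In case \eqref{eq:used}, $Q(z)\leftrightarrow\bar Q_{1+\theta}(z)$.
\item[(c)] In cases \eqref{eq:stated} and \eqref{eq:used}, the trace part of $Q(z)\leftrightarrow\bar Q_\theta(z)$ holds whenever the $2\times2$ inverse in \eqref{eq:Qb} exists and stays bounded. If $\eta=0$, then $Q(z)\leftrightarrow\bar Q_\theta(z)$ holds in full.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
For $t>0$, the matrix $tQ(t^2)$ is a block of $R=(tI+\sum_jV_jJV_j^\T)^{-1}$, where $V_j$ has two columns holding $a_j$ and $x_j$, and $J$ is the $2\times2$ rotation by a right angle. Removing node $j$ shows that $\E R$ is close to $(tI+\sum_j\E[V_jKV_j^\T])^{-1}$ for an explicit $2\times2$ matrix $K$. The traces of the two diagonal blocks give \eqref{eq:system}, and the upper left block gives \eqref{eq:main}. Section~\ref{app:thm} contains the full proof.
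\end{proof}

In \eqref{eq:main} the feature signal $\theta$ occurs only between $L$ and $L^\T$, so it vanishes together with the graph signal. This gives the main qualitative conclusion of \citet[Corollary~2]{Seddik2022}.

\begin{corollary}[Case $\eta=0$]\label{cor:noisy}
In the setting of Theorem~\ref{thm:main}, let $L=0$ and suppose, as \citet{Seddik2022} do, that $\limsup_n\|\tX\|<\infty$ almost surely. Then a leading unit eigenvector $\hat y$ of $\tX\tX^\T$ satisfies $|\by^\T\hat y|^2\to0$ almost surely.
\end{corollary}

The proof is given in Section~\ref{app:cor}.

\subsection{Necessity of the Corrections}

Part (b) differs from the published claim in the value of $b$ and in the mean of the graph. Both changes are needed. In the two examples below we use that $u^\T\phi\to0$ for deterministic unit vectors $u$ (Section~\ref{app:bc}).

\paragraph{The Value of $b$}
Take $c=1$, $\mu=0$, $\gamma_g=\sqrt\nu$ and $z=\nu/18$. Then $\delta_1=\delta_2=2$ and $\zeta=2/\nu$. For $b=\theta=0$,
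\[
B^{-1}+\zeta T=\begin{bmatrix}2/\nu&1/\sqrt\nu\\1/\sqrt\nu&1\end{bmatrix},
\qquad\text{so}\qquad \by^\T\bar Q_\theta\by\to\frac6\nu\Big(1-\frac2\nu\cdot\nu\Big)=-\frac6\nu .
\]
By continuity, the limit still has negative real part for nearby $z$ with $\Im z>0$, and for small $\gamma_f>0$. However, $\Re(\by^\T Q(z)\by)>0$ whenever $\Re z>0$, for any graph. The error arises when the published proof replaces a resolvent of $NN^\T/n$ by its scalar equivalent inside a quadratic form in $\phi$, a vector that depends on $N$.

\paragraph{The Mean of the Graph}
Take case \eqref{eq:stated} with classes of equal size, $\mu=0$, a fixed $\eta\neq0$ and $z>0$. Then $\bo\perp\by$, and \eqref{eq:main} gives
\[
\bo^\T Q\bo\to\frac{\zeta(1+\delta_1)}{1+s\gamma_g^2/(4\nu)}.
\]
Since $U^\T\bo\to0$, a matrix of the form \eqref{eq:Qb} gives the limit $\zeta(1+\delta_1)$ instead, whatever $B$ is. Under the published assumptions read literally, the correct equivalent is therefore \eqref{eq:main} with $L$ from \eqref{eq:stated}.

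\section{CONCLUSION}

Writing message passing as a sum over nodes reduces the analysis of $\tX\tX^\T$ to \textit{one leave-one-out step on the original model}. This step gives the fixed point system of \citet{Seddik2022}, corrects the informative part of their equivalent, and confirms that \textit{the leading eigenvector loses the labels when the graph is uninformative}.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{PROBABILISTIC BACKGROUND}\label{app:back}

For a random scalar, vector or matrix $W$, let $\|W\|_k=(\E\|W\|^k)^{1/k}$. We write $W=\cO(\epsilon)$ if $\|W\|_k\le C_k\epsilon$ for every $k\geq 2$, where $C_k$ does not depend on $n$, on indices or on the choice of unit test vectors. By H\"older's inequality, $\cO(\epsilon)\cO(\epsilon')=\cO(\epsilon\epsilon')$, with no independence required. A sequence that is $\cO(n^{-1/2})$ tends to zero almost surely, since its fourth moments are summable.

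We use \textit{Vitali's theorem} in the following form \citep[Section~2.4]{Schiff1993}: a locally uniformly bounded sequence of holomorphic functions on $\Omega$ that converges at every positive rational converges locally uniformly on $\Omega$. All our concentration estimates come from the next lemma, a standard moment version of the Efron--Stein inequality \citep[cf.][]{BBLM2005}.

\begin{lemma}[Concentration]\label{lem:es}
Let $f$ be a real function of independent random elements $\xi_1,\dots,\xi_r$, and let $f_j$ be any function of $(\xi_i)_{i\ne j}$, all with finite $k$-th moment, $k\ge2$. Then
\[
\|f-\E f\|_k\le C_k\Big(\sum_j\|f-f_j\|_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_j$ denote expectation given $\xi_1,\dots,\xi_j$. The martingale differences $d_j=(\E_j-\E_{j-1})f=(\E_j-\E_{j-1})(f-f_j)$ satisfy $\|d_j\|_k\le2\|f-f_j\|_k$. The inequality of \citet{Burkholder1973} states that $\|\sum d_j\|_k\le C_k\|\sum d_j^2\|_{k/2}^{1/2}$, and Minkowski's inequality finishes the proof.
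\end{proof}

For a square matrix $G$ of size $n+p$, let $G^{11},G^{12},G^{21},G^{22}$ be its blocks, with $G^{11}$ of size $n$. The standard basis vectors are denoted $e_i$. With $a_j$ the $j$-th column of $\tA$, we collect the data of node $j$ in
\[
V_j=\begin{bmatrix}a_j&0\\0&x_j\end{bmatrix}\in\sR^{(n+p)\times2}.
\]

\begin{lemma}[One node]\label{lem:node}
If the vector $u=\cO(1)$ and the matrix $G=\cO(1)$ are independent of $V_j$, then
\[
V_j=\cO(1),\qquad V_j^\T u=\cO(n^{-1/2}),\qquad
V_j^\T GV_j=\diag\Big(\frac\nu n\Tr G^{11},\frac1p\Tr G^{22}\Big)+\cO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By conditioning and scaling, we may take $u$ and $G$ deterministic of norm one. The vector $\E a_j$ has one entry $\cO(n^{-1/2})$ and $n-1$ entries $\cO(1/n)$, and $\|\E x_j\|=\|\mu\|/\sqrt p$. Hence $\E V_j=\cO(n^{-1/2})$, and it suffices to treat $V=V_j-\E V_j$.

The rows $g_i^\T$ of $V$ are independent, centred and $\cO(n^{-1/2})$, so $\|V\|^2\le\sum_i\|g_i\|^2=\cO(1)$. Setting row $i$ to zero changes $V^\T u$ by $u_ig_i$, so Lemma~\ref{lem:es} gives the second claim. By that claim, the same operation changes $V^\T GV$ by
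\[
g_ie_i^\T GV+V^\T Ge_ig_i^\T-G_{ii}g_ig_i^\T=\cO(1/n).
\]
Lemma~\ref{lem:es} therefore puts $V^\T GV$ within $\cO(n^{-1/2})$ of its mean $\sum_iG_{ii}\E[g_ig_i^\T]$. Finally, $\E[g_ig_i^\T]$ equals $\diag(0,1/p)$ for $i>n$, vanishes for $i=j$, and equals $\diag(\nu/n+\cO(n^{-3/2}),0)$ otherwise.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:thm}

\subsection{Part (a) for Directed Graphs}\label{app:directed}

Until Step~4, fix $z=t^2$ with $t>0$, and let $u,v\in\sR^{n+p}$ be deterministic unit vectors. Define
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
H=\begin{bmatrix}0&\tX\\-\tX^\T&0\end{bmatrix}=\sum_{j=1}^nV_jJV_j^\T,\qquad R=(tI+H)^{-1}.
\]
As $H$ is skew-symmetric, $\|R\|\le1/t$. Block inversion gives $R^{11}=tQ(z)$ and $R^{22}=t(\tX^\T\tX+zI_p)^{-1}$. The numbers $\alpha=\frac1n\E\Tr R^{11}$ and $\beta=\frac1p\E\Tr R^{22}$ therefore lie in $[0,1/t]$.

\paragraph{Step 1: Removing a Node}
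The matrix $R_j=(tI+H-V_jJV_j^\T)^{-1}$ is independent of $V_j$ and has norm at most $1/t$. Put
\begin{equation}\label{eq:Kj}
K_j=J-JV_j^\T RV_jJ=\cO(1).
\end{equation}
The resolvent identities $R=R_j-R_jV_jJV_j^\T R=R_j-RV_jJV_j^\T R_j$ give
\begin{equation}\label{eq:loo}
RV_jJ=R_jV_jK_j,\qquad R-R_j=-R_jV_jK_jV_j^\T R_j,\qquad K_j=(V_j^\T R_jV_j-J)^{-1}.
\end{equation}
For the third formula, insert the first into \eqref{eq:Kj} and use $J^{-1}=-J$. By the second formula and Lemma~\ref{lem:node}, and then by Lemma~\ref{lem:es},
\begin{equation}\label{eq:conc}
u^\T(R-R_j)v=\cO(1/n),\qquad u^\T(R-\E R)v=\cO(n^{-1/2}).
\end{equation}
Averaging over diagonal entries shows that $\frac1n\Tr R_j^{11}$ and $\frac1p\Tr R_j^{22}$ are within $\cO(n^{-1/2})$ of $\alpha$ and $\beta$. By Lemma~\ref{lem:node}, $K_j^{-1}=K^{-1}+\cO(n^{-1/2})$, where
\begin{equation}\label{eq:K}
K=\begin{bmatrix}\nu\alpha&-1\\1&\beta\end{bmatrix}^{-1}=\rho\begin{bmatrix}\beta&1\\-1&\nu\alpha\end{bmatrix},\qquad\rho=\frac1{1+\nu\alpha\beta}\le1.
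\end{equation}
Hence $K_j-K=K_j(K^{-1}-K_j^{-1})K=\cO(n^{-1/2})$.

\paragraph{Step 2: Summing over Nodes}
From $I-tR=RH$ and \eqref{eq:loo},
\begin{equation}\label{eq:sum}
u^\T(I-tR)v=\sum_j(u^\T RV_jJ)(V_j^\T v)=\sum_j(u^\T R_jV_j)K(V_j^\T v)+\cO(n^{-1/2}),
\end{equation}
because replacing $K_j$ by $K$ costs $\cO(n^{-3/2})$ in each term. By independence, the $j$-th term on the right has expectation $u^\T\E[R_j]\,\E[V_jKV_j^\T]v$. Lemma~\ref{lem:node} gives $\|\E[V_jKV_j^\T]\|=\cO(1/n)$, and \eqref{eq:conc} gives $\|\E R_j-\E R\|=\cO(1/n)$. Since all estimates are uniform in $u$ and $v$, we obtain in spectral norm
\begin{equation}\label{eq:F}
\E[R]\,F=I+\cO(n^{-1/2}),\qquad
F=tI+\sum_j\E[V_jKV_j^\T]=tI+\rho\,\E\begin{bmatrix}\beta\tA\tA^\T&\tA X\\-X^\T\tA^\T&\nu\alpha X^\T X\end{bmatrix}.
\end{equation}
With $P=\by\mu^\T/\sqrt c$, the three expectations are, up to $o(1)$ in spectral norm,
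\[
\E[\tA\tA^\T]=\nu I_n+LL^\T,\qquad\E[\tA X]=LP,\qquad\E[X^\T X]=c^{-1}I_p+P^\T P.
\]

\paragraph{Step 3: Solving the Equation}
Take the normalised traces of the two diagonal blocks in \eqref{eq:F}. Terms containing $L$ or $P$ have bounded rank and norm, and so contribute $\cO(1/n)$. Since $\rho\nu\alpha\beta=1-\rho$, we find
\[
t\alpha+(1-\rho)\to1,\qquad t\beta+(1-\rho)/c\to1.
\]
Thus every limit point $(\alpha_*,\beta_*,s)$ of the bounded non-negative sequence $(\alpha,\beta,1-\rho)$ satisfies $t\alpha_*=1-s$, $t\beta_*=1-s/c$ and $s=(1-s)\nu\alpha_*\beta_*$. It follows that $0\le s\le\min(1,c)$ and
\begin{equation}\label{eq:cubic}
zs=\nu(1-s)^2(1-s/c).
\end{equation}
On this interval the left side increases from zero and the right side decreases to zero. There is exactly one root, it is interior, and so the whole sequence converges.

Now consider \eqref{eq:system}. On setting $s=\nu/(\nu+z(1+\delta_1)(1+\delta_2))$, its two equations become
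\begin{equation}\label{eq:delta}
\delta_1=\frac s{c-s},\qquad\delta_2=\frac s{1-s},
\end{equation}
and the equation defining $s$ becomes \eqref{eq:cubic}. Hence \eqref{eq:system} has exactly one positive solution, given by the root above. For this solution $s=\delta_2/(1+\delta_2)$ and $\zeta(1+\delta_1)=(1-s)/z=\alpha_*/t$.

Substituting the limits gives $\|F-F_*\|\to0$, where
\[
F_*=\begin{bmatrix}\alpha_*^{-1}\big(I_n+\frac s\nu LL^\T\big)&(1-s)LP\\-(1-s)P^\T L^\T&\beta_*^{-1}(I_p+sP^\T P)\end{bmatrix}.
\]
The symmetric part of $F_*$ is at least $tI$, so $\|F_*^{-1}\|\le1/t$, and \eqref{eq:F} yields $\|\E R-F_*^{-1}\|\to0$. Using $(1-s)\alpha_*\beta_*=s/\nu$ and $P(I_p+sP^\T P)^{-1}P^\T=\frac{\theta}{1+s\theta}\by\by^\T$, block inversion gives
\[
(F_*^{-1})^{11}=\alpha_*\Big(I_n+\frac s\nu LL^\T+\frac s\nu\,\frac{(1-s)\theta}{1+s\theta}L\by\by^\T L^\T\Big)^{-1}=t\bar Q(z).
\]
So $\|\E Q-\bar Q\|\to0$. By \eqref{eq:conc}, bilinear forms of $Q-\E Q$ are $\cO(n^{-1/2})$. The same holds for $\frac1n\Tr(M(Q-\E Q))$, which is an average of such forms. This proves \eqref{eq:main} for $z>0$.

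\paragraph{Step 4: Complex Arguments}
We have $\|Q(z)\|\le1/\mathrm{dist}(z,(-\infty,0])$. Vitali's theorem, applied to $1-\frac zn\E\Tr Q(z)$, extends $s$ holomorphically to $\Omega$, where it still satisfies \eqref{eq:cubic}. If $s(z)$ is real, then \eqref{eq:cubic} forces $s\neq0$ and $z$ real, so that $z>0$ and $0<s<\min(1,c)$. Hence \eqref{eq:delta} is a holomorphic solution of \eqref{eq:system} on $\Omega$, unique by the identity theorem, and neither $s$ nor $\zeta$ takes a value in $(-\infty,0]$.

Write $\arg s=2\tau$ with $|\tau|<\pi/2$. The matrix $\Gamma$ acts as $s$ on $\by^\perp$ and as $(1+\theta)/(\theta+1/s)$ on $\by$. Both numbers have argument between $0$ and $2\tau$, so the Hermitian part of $e^{-i\tau}(I_n+L\Gamma L^\T/\nu)$ is at least $(\cos\tau)I_n$. Thus $\bar Q$ is holomorphic and locally bounded on $\Omega$, uniformly in $n$. For given test vectors and test matrix, the bilinear form and the normalised trace of $Q-\bar Q$ almost surely tend to zero at every positive rational. By Vitali's theorem they do so locally uniformly on $\Omega$.\qed

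\subsection{Parts (b) and (c)}\label{app:bc}

For a deterministic unit vector $u\in\sR^n$, Lemma~\ref{lem:es} gives $u^\T\phi=n^{-1/2}\sum_{i,j}u_iN_{ij}\by_j=\cO(n^{-1/2})$. Applying this to the coordinates gives $\phi=\cO(1)$. Terms containing $\phi$, with bounded coefficients, therefore do not affect the relation $\leftrightarrow$.

For $b=1+\theta$ we have $B=(1+\theta)(\gamma_g,1)^\T(\gamma_g,1)$, whence
\[
\bar Q_{1+\theta}=\zeta(1+\delta_1)\Big(I_n-\kappa(\gamma_g\by+\phi)(\gamma_g\by+\phi)^\T\Big),\qquad
\kappa=\frac{\zeta(1+\theta)}{1+\zeta(1+\theta)(\gamma_g^2+\nu)}.
\]
Here $\kappa$ is bounded because $\zeta\notin(-\infty,0]$. In case \eqref{eq:used}, the relation $s=\zeta\nu/(1+\zeta\nu)$ gives
\[
\frac1\nu L\Gamma L^\T=\frac{\zeta(1+\theta)\gamma_g^2}{1+\zeta(1+\theta)\nu}\,\by\by^\T,
\qquad\text{so}\qquad\bar Q=\zeta(1+\delta_1)\big(I_n-\kappa\gamma_g^2\by\by^\T\big).
\]
Thus (a) implies (b). For (c), both $\bar Q$ and $\bar Q_\theta$ differ from $\zeta(1+\delta_1)I_n$ by an $\cO(1)$ matrix of rank at most two, which changes normalised traces by $\cO(1/n)$. If $\eta=0$, then $\bar Q_\theta-\bar Q$ is a bounded multiple of $\phi\phi^\T$.\qed

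\subsection{Extension to Undirected Graphs}\label{app:undirected}

The proof for independent edges is now complete. For symmetric $A$ we need only re-establish \eqref{eq:F} and the second estimate in \eqref{eq:conc}; the matrix $F$ is unchanged, since it depends only on the law of each $V_j$. Removing a node now means removing its row of $\tA$ as well as its column.

A standard Gaussian $n\times p$ matrix has norm above $\sqrt n+\sqrt p+x$ with probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{DS2001}, so $X=\cO(1)$. We may therefore set the diagonal of $\tA$ to zero: this changes $H$ and $R$ by $\cO(n^{-1/2})$ and preserves Lemma~\ref{lem:node}.

Let $X_j$ be $X$ with row $j$ set to zero. Redefine $R_j$ as the value of $R$ when row and column $j$ of $\tA$ are set to zero. Then $(R_j,X_j)$ is independent of $V_j$, and $R_je_j=R_j^\T e_j=e_j/t$. The part removed from $H$ is $\hat V_j\hat J\hat V_j^\T$, where
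\[
\hat V_j=\begin{bmatrix}a_j&0&e_j&0\\0&x_j&0&X_j^\T a_j\end{bmatrix}=\cO(1),\qquad\hat J=\diag(J,J).
\]
So \eqref{eq:Kj} and \eqref{eq:loo} hold with $\hat V_j$, $\hat J$ and a $4\times4$ matrix $\hat K_j$. Below, Lemma~\ref{lem:es} is applied with $\xi_j=(x_j,(A_{ij})_{i<j})$.

Besides $\alpha$ and $\beta$, consider the bounded quantities $\chi=\frac1n\E\Tr(XR^{22}X^\T)\ge0$ and $\omega=\frac1n\E\Tr(R^{12}X^\T)$. Since $R-R_j$ and $X-X_j$ have bounded rank and are $\cO(1)$, replacing $(R,X)$ by $(R_j,X_j)$ changes each of the four underlying normalised traces by $\cO(1/n)$. By Lemma~\ref{lem:es}, each trace is within $\cO(n^{-1/2})$ of its mean. Lemma~\ref{lem:node}, applied entry by entry, and $e_j^\T a_j=0$ now give
\[
\hat K_j^{-1}=\Lambda+\cO(n^{-1/2}),\qquad
\Lambda=\begin{bmatrix}\nu\alpha&-1&0&\nu\omega\\1&\beta&0&0\\0&0&1/t&-1\\-\nu\omega&0&1&\nu\chi\end{bmatrix}.
\]
As $\det\Lambda=(1+\nu\alpha\beta)(1+\nu\chi/t)+\nu^2\omega^2\beta/t\ge1$, we get $\hat K_j=\Lambda^{-1}+\cO(n^{-1/2})$ as in Step~1.

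Compare the $(4,1)$ entries. By \eqref{eq:Kj}, $(\hat K_j)_{41}=-e_j^\T R^{12}x_j$, whose expectation averaged over $j$ is $-\omega$. On the other hand $(\Lambda^{-1})_{41}=\omega\nu\beta/(t\det\Lambda)$ is a non-negative multiple of $\omega$. Hence $\omega=\cO(n^{-1/2})$, and
\[
\hat K_j=\diag(K,K')+\cO(n^{-1/2})
\]
with $K$ as in \eqref{eq:K} and $K'$ deterministic and bounded.

By Lemma~\ref{lem:node}, $u^\T R_j\hat V_j=(0,0,u_j/t,0)+\cO(n^{-1/2})$, and likewise for $\hat V_j^\T R_jv$. Put $\epsilon_j=|u_j|+|v_j|+n^{-1/2}$, so that $\sum_j\epsilon_j^2\le9$ and $\sum_j\epsilon_j\le3\sqrt n$. The first two formulas in \eqref{eq:loo} give
\begin{align*}
u^\T Rv&=u^\T R_jv-t^{-2}K'_{11}u_jv_j+\cO(\epsilon_jn^{-1/2}),\\
u^\T RV_jJ&=u^\T R_jV_jK+\cO(\epsilon_jn^{-1/2}),\\
u^\T(R-R_j)&=\cO(\epsilon_j).
\end{align*}
The explicit terms on the right of the first line do not depend on $\xi_j$, so Lemma~\ref{lem:es} gives the second estimate in \eqref{eq:conc}. The second line gives \eqref{eq:sum}, and the third allows $\E R_j$ to be replaced by $\E R$ in Step~2, each with total error $\sum_j\cO(\epsilon_j/n)=\cO(n^{-1/2})$. This proves \eqref{eq:F}, and the rest of the proof applies as written.\qed

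\section{PROOF OF COROLLARY \ref{cor:noisy}}\label{app:cor}

Let $\lambda=\|\tX\|^2$. Since $\lambda\ge1-\frac1n\Tr Q(1)\to s(1)>0$, almost surely $\lambda$ eventually stays in some compact interval $\mathcal I\subset(0,\infty)$. For $0<\epsilon\le1$ the spectral theorem gives
\[
|\by^\T\hat y|^2\le\epsilon\,\big|\Im\big(\by^\T Q(-\lambda+i\epsilon)\by\big)\big|.
\]
As $L=0$, we have $\bar Q(z)=\frac{1-s(z)}zI_n$. The roots of \eqref{eq:cubic} are bounded for bounded $z$, so $\|\bar Q(-x+i\epsilon)\|\le C$ for $x\in\mathcal I$, with $C$ independent of $\epsilon$. The locally uniform convergence in Theorem~\ref{thm:main}(a) yields $\limsup_n|\by^\T\hat y|^2\le C\epsilon$. Letting $\epsilon\to0$ completes the proof.\qed

\end{document}
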